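# A Direct Proof that Depth Compression is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network may agree exactly with a shallow one on its input distribution, and yet the shallow network may be hard to find. Burstein and Wilmes proved that removing even one layer can require exponential statistical query complexity. Their proof reduces parity learning to compression by way of distribution learning. We give a short, self-contained proof that uses no reduction. It rests on one second-moment identity, applied both to the algorithm's queries and to the set on which its output is inaccurate. For weight matrices of norm at most $\Lambda$, we obtain the bound $\exp(\Omega(\Lambda^2))$ in place of $\exp(\Omega(\Lambda))$, even when a single neuron gives a lossless compression.

## 1 Introduction

The layers of a neural network must be evaluated one after another, so there is good reason to replace a trained network by a shallower one. The usual method is to train a small network to imitate a large one [6,8], and Boix-Adserà [3] has shown that such distillation can be much cheaper than learning from scratch. Indeed, a compression algorithm sees every weight of the function it must approximate. Only the input distribution is hidden from it.

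Burstein and Wilmes [5, Theorem 1] showed that this is enough to make depth compression exponentially hard for statistical query algorithms. They store a parity of the input in an extra coordinate, scaled so that $d$ layers can read it and $d-1$ layers cannot. Bubeck, Price and Razenshteyn [4, Section 4.3] had earlier used a small label-carrying coordinate to prove hardness of robust classification.

The proof in [5], the only one known to us, has several stages. It introduces perturbation families and separators, and decodes a compressed network into a new distribution. It then bounds the total variation error of that distribution, gives an algorithm for its density, and converts the density into a predictor for the parity. Two further results are quoted without proof: a shallow representation of parities, and the statistical query lower bound for learning them.

We keep the hard instance of [5] and dispense with all of these stages. Our observation is that if the extra coordinate is given a random sign, then *every* shallower network is inaccurate on at least half of the inputs. The indicator of this event is just one more statistical query. The estimate showing that the algorithm's queries are uninformative therefore also shows that its output is wrong.

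The tools are classical. Second-moment bounds on queries come from the parity lower bounds of Kearns [9] and Blum et al. [2], as simplified by Szörényi [11]. Comparing with a reference distribution on which no solution passes a verification query is a general method of Feldman [7]. Computing parity with a triangle wave is folklore (see, e.g., [1]), and related waves are assembled from standard activations in [10]. Our contribution is to apply these ideas to the compression error itself. The proof invokes no result from any of these papers.

## 2 Compression and Statistical Queries

We use the model of [5].

**Definition 1.** *The class $\mathrm{NN}_{\Lambda,d}$ consists of the compositions of $d$ layers $z\mapsto\sigma(Wz+b)$. In each layer, $\|W\|_F\le\Lambda$, the bias $b$ is arbitrary, and $\sigma:\mathbb R\to\mathbb R$ is a 1-Lipschitz function applied to each coordinate.*

An *$(\varepsilon,\mathcal H)$-compression* of $f$ over a distribution $D$ is a map $g\in\mathcal H$ with $\mathbb E_{z\sim D}\|f(z)-g(z)\|^2<\varepsilon$. It is *lossless* if this expectation is zero. In the *$(f,\mathcal H,\mathcal D)$-compression problem*, an algorithm is given the network $f$, an accuracy $\varepsilon$, and access to an unknown $D\in\mathcal D$. It must output such a $g$ with probability at least $1/2$.

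Write $D[\phi]=\mathbb E_{z\sim D}\,\phi(z)$. A *statistical query (SQ) algorithm* accesses $D$ only through an oracle $\mathrm{vSTAT}_D(\tau)$. Given a $[0,1]$-valued function $\phi$, the oracle may return any $v\ge0$ with $|\sqrt v-\sqrt{D[\phi]}|<\tau$. The algorithm may be adaptive and randomized. If it makes at most $q$ queries, its *total complexity* is $\max\{q,1/\tau\}$.

**Theorem 1.** *Let $\Lambda>2$, and let $d>2$ and $1\le n\le\Lambda^2/4$ be integers. There are a network $f\in\mathrm{NN}_{\Lambda,d}$ and a family $\mathcal D$ of distributions on $[-1,1]^{n+1}$ with the following properties.*

1. *Over each $D\in\mathcal D$, the network $f$ has a lossless compression in $\mathrm{NN}_{\Lambda,k}$ for every $k\ge1$.*
2. *Let $T\ge2$. For every SQ algorithm of total complexity at most $T$, there are a $D\in\mathcal D$ and a valid oracle for $D$ with which the algorithm outputs a $(1/16,\mathrm{NN}_{\Lambda,d-1})$-compression of $f$ over $D$ with probability at most $T^5\,2^{-n-1}$.*

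Success with probability $1/2$ thus requires $T\ge2^{n/5}$. For $n=\lfloor\Lambda^2/4\rfloor$, the total complexity of $(f,\mathrm{NN}_{\Lambda,d-1},\mathcal D)$-compression is $\exp(\Omega(\Lambda^2))$, uniformly in $d$. This contains [5, Theorem 1], which asserts the case $k=3$ and the bound $\exp(\Omega(\Lambda))$. The accuracy $1/16$ is the one used there. The better exponent comes only from keeping track of norms.

Burstein and Wilmes also derive from their reduction a conditional lower bound for algorithms that see samples [5, Theorem 2]. This too has a direct proof.

**LPN Hypothesis.** Fix $0<\nu,\gamma<1/2$. Consider examples $(x,y)$, where $x$ is uniform in $\{0,1\}^n$ and $y$ is an unknown parity $(-1)^{a\cdot x}$, negated independently with probability $\nu$. No $\mathrm{poly}(n)$-time algorithm finds, for every $a$ and with probability at least $1/2$, a predictor that differs from the parity on at most a $\gamma$ fraction of inputs.

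**Theorem 2 (Burstein and Wilmes).** *Fix $\varepsilon>0$ and $d>2$. For each $\Lambda>2$ there are $f\in\mathrm{NN}_{\Lambda,d}$ and a family $\mathcal D$ with the following properties.*

1. *Over each $D\in\mathcal D$, the network $f$ has an $(\varepsilon,\mathrm{NN}_{\Lambda,3})$-compression.*
2. *Under the LPN hypothesis, no algorithm solves these $(f,\mathrm{NN}_{\Lambda,d-1},\mathcal D)$-compression problems in time $\mathrm{poly}(\Lambda)$.*

In Theorem 2, as usual, a polynomial-time algorithm must output a network that can be evaluated in polynomial time.

## 3 Parities vs. Random Signs

*Proof (of Theorem 1).* Write inputs as $(x,t)\in\mathbb R^n\times\mathbb R$, and set
$$f(x,t)=\Lambda^d\,t,\qquad \eta=\Lambda^{-d}.$$
Then $f\in\mathrm{NN}_{\Lambda,d}$, with each layer multiplying by $\Lambda$, and $f(x,\pm\eta)=\pm1$. For $a\in\{0,1\}^n$, let $D_a$ be the law of $(x,(-1)^{a\cdot x}\eta)$ with $x$ uniform in $\{0,1\}^n$. Let $\mathcal D$ consist of these $2^n$ distributions.

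**One neuron suffices.** The function $\sigma(u)=1-\operatorname{dist}(u,4\mathbb Z)$ is 1-Lipschitz, and $\sigma(2a\cdot x)=(-1)^{a\cdot x}$. This neuron equals $f$ on the support of $D_a$, and its weights have norm at most $2\sqrt n\le\Lambda$. Appending scalar identity layers proves the first claim.

**A query rarely detects the parity.** Let $U$ be uniform on $\{0,1\}^n\times\{\pm\eta\}$. For a $[0,1]$-valued $\phi$, put $c_x=\frac12(\phi(x,\eta)-\phi(x,-\eta))$. Then $|c_x|\le\frac12$ and
$$D_a[\phi]-U[\phi]=2^{-n}\sum_x(-1)^{a\cdot x}c_x .$$
Square this and average over uniform $a$. The cross terms vanish, because flipping $a_i$ negates $(-1)^{a\cdot x+a\cdot x'}$ whenever $x_i\ne x_i'$. Hence
$$\mathbb E_a\big(D_a[\phi]-U[\phi]\big)^2=4^{-n}\sum_xc_x^2\le2^{-n-2}.$$
Say that $\phi$ *detects* $a$ if $|D_a[\phi]-U[\phi]|\ge T^{-2}$. By Markov's inequality,
$$\Pr_a(\phi\text{ detects }a)\le T^4\,2^{-n-2}. \tag{1}$$
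Let the oracle for $D_a$ answer $D_a[\phi]$ if $\phi$ detects $a$, and $U[\phi]$ otherwise. It is valid, since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$ and $1/T\le\tau$.

**The error is one more query.** We may assume that, whatever answers it receives, the algorithm makes at most $T$ queries and outputs a member of $\mathrm{NN}_{\Lambda,d-1}$. (On any other run, let it output the zero network.) Fix its random choices and answer every query $\phi$ by $U[\phi]$. This yields queries $\phi_1,\dots,\phi_q$ and an output $g$, none of which depends on $a$. Define
$$\phi_0=\mathbf 1\big(|f-g|\ge\tfrac12\big).$$
Each layer of $g$ is $\Lambda$-Lipschitz, as $\|Wz\|\le\|W\|_F\|z\|$. So the values of $g$ at $(x,\eta)$ and $(x,-\eta)$ differ by at most $2\eta\Lambda^{d-1}=2/\Lambda<1$, while those of $f$ differ by $2$. Thus $\phi_0=1$ on at least one of these two points, and $U[\phi_0]\ge\frac12$.

Suppose that none of $\phi_0,\dots,\phi_q$ detects $a$. Then the oracle for $D_a$ reproduces the run above, so the algorithm outputs $g$, and
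$$D_a\big[(f-g)^2\big]\ \ge\ \tfrac14D_a[\phi_0]\ >\ \tfrac14\big(\tfrac12-T^{-2}\big)\ \ge\ \tfrac1{16}.$$
By (1), the algorithm therefore succeeds for at most a fraction $(T+1)T^4\,2^{-n-2}\le T^5\,2^{-n-1}$ of the vectors $a$. Averaging over its random choices gives an $a$ as in the second claim. $\square$

*Remark.* The triangle wave $\sigma$ is permitted by Definition 1, but the ReLU $\rho(u)=\max\{u,0\}$ serves equally well at depth three. On $[0,2n]$ we have
$$\sigma(u)=1-\rho(u)+2\sum_{j=1}^{n-1}(-1)^{j-1}\rho(u-2j),$$
since both sides equal $1$ at $0$ and have the same slopes. Compute $u=\rho(2a\cdot x)$, then the values $\rho(u-2j)$ for $0\le j<n$, and then the displayed affine combination. The three weight matrices have norms at most $2\sqrt n$, $\sqrt n$ and $2\sqrt n$. This is a lossless ReLU compression in $\mathrm{NN}_{\Lambda,3}$ with $n+2$ neurons. If $n\le\Lambda/2$, the first two layers merge into one of norm at most $2n\le\Lambda$, and depth two suffices.

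## 4 Compression vs. Noisy Parity Learning

A conditional lower bound needs a reduction, but here it is enough to set the last coordinate to zero.

*Proof (of Theorem 2).* Take $n=\lfloor\Lambda/2\rfloor$ and $\nu=\frac18\min\{\varepsilon,\frac1{16}\}$, and keep $f$ and $\eta$ as above. Let $D_a$ now be the law of $(x,\eta y)$, where $(x,y)$ is an example of the parity $a$ with noise rate $\nu$. The neuron $\sigma(2a\cdot x)$ has mean squared error $4\nu<\min\{\varepsilon,\frac1{16}\}$. Appending identity layers proves the first claim, and shows that a $(1/16,\mathrm{NN}_{\Lambda,d-1})$-compression exists.

Suppose that a polynomial-time algorithm finds such a compression $g$. Given noisy parity examples in dimension $n$, run it with $\Lambda=2n+1$ on the points $(x,\eta y)$. Put $h(x)=1$ if $g(x,0)\ge0$, and $h(x)=-1$ otherwise. Whenever $h(x)\ne y$,
$$|g(x,\eta y)-y|\ \ge\ |g(x,0)-y|-\eta\Lambda^{d-1}\ \ge\ 1-1/\Lambda\ >\ \tfrac12 .$$
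Since $f(x,\eta y)=y$ and $g$ has error below $1/16$, we get $\Pr(h(x)\ne y)<\frac14$. Thus $h$ differs from the parity on less than a $\frac14+\nu<\frac13$ fraction of inputs, contradicting the LPN hypothesis. $\square$

## 5 Outlook

The proof of Theorem 1 uses only that the output is $\Lambda^{d-1}$-Lipschitz, so it applies to any class of such functions, whatever their architecture. We have not reproved the general distribution-learning reduction of [5], which neither theorem needs, or the separate result there on local compression.

As in [5], it matters that the deep and shallow networks obey the same norm bound. With weights of norm $\Lambda^{d/(d-1)}$, the map $f$ can be computed exactly in $d-1$ layers. A lower bound that survives a polynomial increase in the permitted norm would need a different instance.
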